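\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Trace}{Trace}

\title{Counting perfect copositive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{11H55, 52B05, 90C25}
\keywords{copositive programming, cp-factorization, perfect copositive
  matrix, Ryshkov polyhedron}

\begin{document}

\begin{abstract}
  Rational cp-factorizations of $n\times n$ matrices can be found by
  linear programming over the copositive Ryshkov polyhedron, truncated
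  at a height $\lambda$. We show that this polytope has
  $\Theta(\lambda^{n(n-1)/2})$ facets, and that its number of vertices
  grows in $\lambda$ with an exponent asymptotic to $n^3/2$. The same
  holds for the number of perfect copositive matrices of height at
  most $\lambda$. For $n\geq 36$ almost all of them are exceptional.
\end{abstract}

\maketitle

\section{Introduction}

Dutour Sikiri\'c, Sch\"urmann, and Vallentin \cite{DSV17} showed that
rational interior points of the completely positive cone admit rational
cp-factorizations. They obtain the factorization from a linear program
with infinitely many constraints. A compactness argument shows that its
feasible region is a polytope, but gives no information about the size
of this polytope. We ask: \textit{How many facets and how many vertices
does it have?}

Let $\mathcal{S}^n$, with $n\geq2$, be the space of real symmetric
$n\times n$ matrices. We write $\langle A,B\rangle=\Trace(AB)$ and
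$B[x]=x^{\sf T}Bx$. The \emph{completely positive cone} is
$\mathcal{CP}_n=\cone\{xx^{\sf T}:x\in\R^n_{\geq0}\}$, and its dual is
the \emph{copositive cone} $\mathcal{COP}_n$. Fix $A$ in the interior of
$\mathcal{CP}_n$. The \emph{copositive Ryshkov polyhedron} and the
polytope in question are
\begin{align*}
\cR_n&=\{B\in\mathcal{S}^n : B[v]\geq1\text{ for all }
v\in\Z^n_{\geq0}\setminus\{0\}\},\\
\cP(A,\lambda)&=\{B\in\cR_n:\langle A,B\rangle\leq\lambda\}.
\end{align*}
The vertices of $\cR_n$ are the \emph{perfect copositive matrices} with
copositive minimum~$1$. Let $V_n(\lambda)$ be the number of those which
lie in $\cP(A,\lambda)$. Throughout, $\lambda$ is sufficiently large,
and the constants implied by $O$, $\Theta$, $\ll$, $\gg$, $\asymp$
depend only on $n$ and $A$.

The factorization algorithm of \cite{DSV21} walks along the vertices of
$\cR_n$. Dannenberg and Sch\"urmann \cite{DS23} classified them for
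$n=2$ and found singular and indefinite ones for $n\geq3$. For $n\geq5$
they found \emph{exceptional} ones, which are not the sum of a positive
semidefinite and a nonnegative matrix. Oertel and Sch\"urmann
\cite{OS26} extended the finiteness result of \cite{DSV17} to other
cones. We know of no earlier estimates for $V_n(\lambda)$.

The classical theory provides a comparison. By Voronoi's theorem, the
perfect positive definite matrices with minimum $1$ form finitely many
orbits under $B\mapsto U^{\sf T}BU$, $U\in\mathrm{GL}_n(\Z)$. There are
$\Theta(T^{n(n-1)})$ such $U$ of norm at most $T$, see \cite{DRS93}. So
only $O(\lambda^{n(n-1)/2})$ classical perfect matrices lie in
$\cP(A,\lambda)$. This exponent turns out to be the right one for the
facets.

\begin{theorem}
\label{thm:upper}
The polytope $\cP(A,\lambda)$ has $\Theta(\lambda^{n(n-1)/2})$ facets.
Its total number of faces is $O(\lambda^{(n^3-n)/2})$.
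\end{theorem}

Our main result is that the cubic exponent is asymptotically sharp,
already for the vertices.

\begin{theorem}
\label{thm:main}
If $p\geq3$ is a prime and $n\geq p^3+5p^2$, then
\[
V_n(\lambda)\gg\lambda^{p^5(p-1)^2(p-2)^2/2}.
\]
Consequently, there is a sequence $\varepsilon_n\to0$ such that
\[
\lambda^{(1-\varepsilon_n)n^3/2}\ll V_n(\lambda)\leq
\#\{\text{vertices of }\cP(A,\lambda)\}\ll\lambda^{n^3/2}.
\]
\end{theorem}

The last theorem concerns small orders and the nature of a typical
vertex.

\begin{theorem}
\label{thm:exceptional}
If $m$ is odd and $5\leq m\leq n$, then
$V_n(\lambda)\gg\lambda^{(m+1)(m-2)^2/4}$. On the other hand, only
$O(\lambda^{(n+1)^3/(3\sqrt3)})$ of the matrices counted by
$V_n(\lambda)$ are not exceptional. For every $n\geq36$ the proportion
of exceptional ones tends to $1$ as $\lambda\to\infty$.
\end{theorem}

For example, $V_5(\lambda)\gg\lambda^{27/2}$, whereas the classical
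exponent is $10$. The same comparison shows that the classical perfect
matrices have density zero for every $n\geq7$ as well. We do not
determine the exact growth exponent of $V_n(\lambda)$ for any fixed
$n\geq3$.

\section{Proof of Theorem~\ref{thm:upper}}

We write $N=n(n+1)/2$, and $\|\cdot\|$ denotes the Euclidean norm of a
vector or a matrix. Since $A$ is an interior point, we have
$\langle A,B\rangle\asymp\|B\|$ on $\mathcal{COP}_n$. For $B\in\cR_n$ put
\[
\Min B=\{v\in\Z^n_{\geq0}:B[v]=1\}.
\]
We use two facts from \cite[Lemmas 2.3 and 2.4]{DSV17}: the set $\cR_n$
lies in the interior of $\mathcal{COP}_n$, and $\cP(A,\lambda)$ is a
full-dimensional polytope for large $\lambda$. By the first fact,
$\Min B$ is finite, and near $B$ the set $\cR_n$ is described by the
inequalities which belong to $\Min B$.

\begin{lemma}
\label{lem:vertex}
Let $B\in\cR_n$ and let $A'$ be an interior point of $\mathcal{CP}_n$.
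There is a vertex $B^*$ of $\cR_n$ with $\Min B\subseteq\Min B^*$ and
$\langle A',B^*\rangle\leq\langle A',B\rangle$.
\end{lemma}

\begin{proof}
Take a large $\lambda'>\langle A',B\rangle$. Minimize
$\langle A',\cdot\rangle$ over the face of $\cP(A',\lambda')$ on which
the inequalities belonging to $\Min B$ are tight. An optimal vertex does
not lie on the truncating hyperplane, so it is a vertex of $\cR_n$.
\end{proof}

If $B$ is a vertex of $\cR_m$ and $n>m$, then $B\oplus I\in\cR_n$. The
lemma gives a vertex of $\cR_n$ of norm $O(\|B\|)$, and its upper left
block is $B$, because $\Min B$ determines $B$. So it will suffice to
prove the lower bounds in Theorems~\ref{thm:main}
and~\ref{thm:exceptional} for the smallest permitted $n$.

The next lemma is a quantitative form of \cite[Lemma 2.3]{DSV17}. Like
that lemma, it rests on Dirichlet's theorem: for $x\in\R^d$ and
$0<\varepsilon<1$ there are $v\in\Z^d$ and an integer
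$1\leq q\leq\varepsilon^{-d}$ with $\|qx-v\|_\infty\leq\varepsilon$.

\begin{lemma}
\label{lem:length}
Let $B\in\cR_n$ and $x\in\R^n_{\geq0}$.
\begin{enumerate}
\item[(i)] We have $B[x]\gg\|B\|^{1-n}\|x\|^2$.
\item[(ii)] Suppose that $B=C+E$, where $E$ is nonnegative and $C$ is
  positive semidefinite with exactly $s$ eigenvalues greater than $1$.
  Then $B[x]\gg\|B\|^{-s}\|x\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\|B\|\geq1$, and normalize $\|x\|_\infty=1$. Suppose that
$q\geq1$ and that $v=qx+h$ is integral, with $\|h\|_\infty\leq1/2$. Then
$v\neq0$ and $0\leq v\leq2qx$ entrywise, because $v_i\geq1$ implies
$qx_i\geq v_i-1/2\geq v_i/2$.

(i) One entry of $x$ equals $1$. Apply Dirichlet's theorem to the other
entries with $\varepsilon=(4n\|B\|)^{-1/2}$. This gives $v=qx+h$ as
above, with $q^2\ll\|B\|^{n-1}$ and $B[h]\leq1/4$. As $B$ is copositive,
\[
1\leq B[v]+B[2qx-v]=2q^2B[x]+2B[h]\leq2q^2B[x]+\tfrac12.
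\]

(ii) The eigenvalues of $C$ are at most $\Trace B\ll\|B\|$. Using boxes
parallel to the eigenvectors of $C$, we cut $[0,1)^n$ into
$O(\|B\|^{s/2})$ pieces so that the difference $h$ of two points in one
piece satisfies $\|h\|_\infty\leq1/2$ and $C[h]\leq1/4$. The pigeonhole
principle, applied to the multiples of $x$ modulo $\Z^n$, gives $v=qx+h$
with such an $h$ and with $q^2\ll\|B\|^s$. Hence
\[
1\leq C[v]+E[v]\leq2q^2C[x]+\tfrac12+4q^2E[x]\leq4q^2B[x]+\tfrac12.
\qedhere
\]
\end{proof}

For lower bounds we need many vectors for which Dirichlet's theorem is
nearly sharp. They come from a standard averaging argument.

\begin{lemma}
\label{lem:spread}
Let $2\leq d\leq n$ and let $T$ be large. There are $\gg T^d$ primitive
vectors $r\in\Z^d\cap[T,4T]^d$ such that
\begin{equation}
\label{eq:spread}
\Bigl\|u-\frac{u_d}{r_d}\,r\Bigr\|_\infty\geq\frac1{12}\,T^{-1/(d-1)}
\quad\text{for all }u\in\Z^d\setminus\Z r.
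\end{equation}
For each of them, $\Z^d\cap r^\perp$ contains $d-1$ linearly independent
vectors of length $O(T^{1/(d-1)})$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the right hand side of \eqref{eq:spread}. Consider
the $\Theta(T^d)$ integral vectors $r=(r',q)$ with $T\leq q<2T$ and
$r'\in[q,2q)^{d-1}$. A proportion $6/\pi^2+o(1)$ of them satisfy
$\gcd(r_1,q)=1$ and so are primitive.

If a primitive $r$ violates \eqref{eq:spread}, then for some $0\leq j<q$
the vector $jr'/q$ is congruent modulo $\Z^{d-1}$ to a nonzero vector of
maximum norm less than $\varepsilon$. Fix $q$ and $j$, and put
$q'=q/\gcd(j,q)$. As $r'$ varies, $jr'/q$ is uniformly distributed on
$(\frac1{q'}\Z/\Z)^{d-1}$. The lattice $\frac1{q'}\Z^{d-1}$ has at most
$(3\varepsilon q')^{d-1}$ nonzero points of maximum norm less than
$\varepsilon$. Summing over $j$, we exclude a proportion of at most
$2T(3\varepsilon)^{d-1}\leq1/2<6/\pi^2$ of all vectors.

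By \eqref{eq:spread}, the orthogonal projection of $\Z^d$ onto $r^\perp$
is a lattice whose nonzero vectors have length $\gg\varepsilon$. Its
dual is $\Z^d\cap r^\perp$. The last claim now follows from Mahler's
transference theorem \cite[Chapter VIII]{Cassels}: the first successive
minimum of a lattice times the last one of its dual is bounded in terms
of the dimension.
\end{proof}

We count faces by comparing volumes, as van Woerden \cite{vW20} did to
count classes of classical perfect forms.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:length}(i),
\begin{equation}
\label{eq:length}
\|v\|^2\ll\lambda^{n-1}\quad\text{for }B\in\cP(A,\lambda)
\text{ and }v\in\Min B.
\end{equation}
So there are $O(\lambda^{n(n-1)/2})$ facets. Conversely, take $r$ from
Lemma~\ref{lem:spread} with $d=n$ and $T=(c\lambda)^{(n-1)/2}$, and
define
\[
B_r[x]=\Bigl(\frac{x_n}{r_n}\Bigr)^2+
288\,c\lambda\,\Bigl\|x-\frac{x_n}{r_n}\,r\Bigr\|^2.
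\]
Then $B_r\in\cR_n$ and $\Min B_r=\{r\}$. If the constant $c>0$ is small,
then $\langle A,B_r\rangle<\lambda$. Hence each of the
$\gg\lambda^{n(n-1)/2}$ vectors $r$ defines its own facet of
$\cP(A,\lambda)$.

\smallskip

For a vertex $B$ of $\cR_n$ consider the $N$-dimensional pyramid
\[
\Pi(B)=\conv\bigl(\{0\}\cup\{vv^{\sf T}:v\in\Min B\}\bigr).
\]
It generates the inner normal cone of $\cR_n$ at $B$. So the pyramids of
different vertices have disjoint interiors, and the faces of $\cR_n$
through $B$ correspond to the faces of $\Pi(B)$ through $0$. Triangulate
$\Pi(B)$ without new vertices. Each simplex has integral vertices and
hence volume $\gg1$. Each face of $\Pi(B)$ has the same affine hull as
some face of some simplex. Therefore $B$ lies in $O(\vol\Pi(B))$ faces
of $\cR_n$.

By \eqref{eq:length}, the pyramids of the vertices in $\cP(A,\lambda)$
lie in a ball of radius $O(\lambda^{n-1})$, so their total volume is
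$O(\lambda^{(n-1)N})$. By Lemma~\ref{lem:vertex}, every face of $\cR_n$
which meets $\cP(A,\lambda)$ contains one of these vertices. Finally,
every nonempty face of $\cP(A,\lambda)$ is the intersection of such a
face with the truncating halfspace or with its boundary. Since
$(n-1)N=(n^3-n)/2$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Let $n=p^3+5p^2$. To each of $p^4$ lines in $\F_p^3$ we will attach a
large $(p-1)$-dimensional box of lattice vectors. We will then prescribe,
independently in every box, a hyperplane spanned by minimal vectors. The
first lemma lets us ignore vectors with unwanted supports. Its proof is
the shifting argument of Motzkin and Straus \cite{MS65}.

\begin{lemma}
\label{lem:completion}
Declare some pairs of distinct coordinates \emph{forbidden}, and call a
nonnegative vector \emph{admissible} if its support contains no
forbidden pair. Suppose that $B'\in\mathcal{S}^n$ satisfies $B'[v]\geq1$
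for all admissible $v\in\Z^n\setminus\{0\}$. Then there is $B\in\cR_n$
with $\|B\|\ll\|B'\|$ and $B[v]=B'[v]$ for all admissible $v$.
\end{lemma}

\begin{proof}
Put $B_{ij}=(B'_{ii}+B'_{jj})/2$ if $\{i,j\}$ is forbidden, and
$B_{ij}=B'_{ij}$ otherwise. Suppose that the support of
$v\in\Z^n_{\geq0}$ contains a forbidden pair $\{i,j\}$. Since
$B[e_i-e_j]=0$, the function $\tau\mapsto B[v+\tau(e_i-e_j)]$ is affine.
So we can replace $(v_i,v_j)$ by one of $(v_i+v_j,0)$ and $(0,v_i+v_j)$
without increasing $B[v]$. This shrinks the support, and by repeating
the step we reach a nonzero admissible vector.
\end{proof}

We identify $\F_p$ with $\{0,\ldots,p-1\}$. The letters $f,g$ denote
affine functions $\F_p\to\F_p$, with slopes $f',g'$. By a \emph{line} we
mean one of the $p^4$ sets
\[
\alpha=\{(a,f(a),g(a)):a\in\F_p\},
\]
and its \emph{direction} is $(f',g')$. A line is determined by two of
its points, and also by one point and its direction. We name the $n$
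coordinates of a vector $u\in\R^n$
\[
x_{abc},\quad s_{ab},\quad y_f,\quad z_g,\quad t_\delta,\quad w_\delta
\qquad(a,b,c\in\F_p,\ \delta\in\F_p^2).
\]
A bar denotes the sum of coordinates, as in $\bar s=\sum_{a,b}s_{ab}$.
The forbidden pairs are:
\begin{itemize}
\item any two of the $y_f$, and likewise of the $z_g$, of the $t_\delta$,
  and of the $w_\delta$;
\item $\{y_f,s_{ab}\}$ if $b\neq f(a)$, and $\{z_g,x_{abc}\}$ if
  $c=g(a)$;
\item $\{t_\delta,y_f\}$ if $\delta_1\neq f'$, and $\{t_\delta,z_g\}$ if
  $\delta_2\neq g'$;
\item $\{w_\delta,t_\gamma\}$ if $\gamma\neq\delta$, and
  $\{w_\delta,s_{ab}\}$ if $a\neq0$.
\end{itemize}
Put $\ell_{ab}=s_{ab}+\sum_{f:f(a)\neq b}y_f$ and define the integral
quadratic form
\[
G=\sum_{a,b,c}(x_{abc}-\ell_{ab})^2-\sum_{a,b}\ell_{ab}^2
+30p^2\bigl((\bar y-\bar s)^2+(\bar z-\bar s)^2+(\bar t-\bar s)^2\bigr).
\]

Let $\alpha$ be the line given by $f,g$, and let $\delta$ be its
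direction. For $\sigma=(\sigma_0,\ldots,\sigma_{p-1})\in\R^p$ and
$k\in\R$ we define $u_\alpha(\sigma,k)\in\R^n$ by
\begin{gather*}
s_{a,f(a)}=\sigma_a,\qquad y_f=z_g=t_\delta=\bar\sigma,\qquad
w_\delta=k,\\
x_{abc}=\begin{cases}
\sigma_a&\text{if }b=f(a)\text{ and }c\neq g(a),\\
\bar\sigma&\text{if }b\neq f(a)\text{ and }c\neq g(a),
\end{cases}
\end{gather*}
all other coordinates being zero. The map $u_\alpha$ is linear, and $G$
vanishes on its image. Call $(\sigma,k)$ \emph{allowed} if it is
nonnegative and integral, and $k\sigma_a=0$ for all $a\neq0$. In this
case $u_\alpha(\sigma,k)$ is admissible. The next lemma is an
approximate converse.

\begin{lemma}
\label{lem:near}
Every admissible $u\in\Z^n$ can be written as $u=u_\alpha(\sigma,k)+h$,
where $(\sigma,k)$ is allowed, the $w$-coordinates of $h$ vanish, and
$\|h\|^2\ll G[u]$.
\end{lemma}

\begin{proof}
Suppose first that one of $\bar y,\bar z,\bar t$ is zero, and put
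$\Delta=|\bar y-\bar s|+|\bar z-\bar s|+|\bar t-\bar s|$. Then
$\bar s\leq\Delta$, so $\bar y,\bar z,\bar t\leq2\Delta$ and
$0\leq\ell_{ab}\leq3\Delta$. Hence
\[
G[u]\geq\sum_{a,b,c}(x_{abc}-\ell_{ab})^2-9p^2\Delta^2+10p^2\Delta^2,
\]
and all coordinates of $u$ except the $w_\delta$ are $O(G[u]^{1/2})$.
There is a $\delta$ with $w_\gamma=0$ for all $\gamma\neq\delta$. Take
$\sigma=0$, $k=w_\delta$, and any line of direction $\delta$.

Otherwise exactly one $y_f$, one $z_g$, and one $t_\delta$ are positive,
and $\delta$ is the direction of the line $\alpha$ given by $f,g$. Put
$\sigma_a=s_{a,f(a)}$ and $k=w_\delta$. By admissibility, $(\sigma,k)$
is allowed, the other $s$- and $w$-coordinates vanish, and
$x_{a,b,g(a)}=0$ for all $a,b$. The terms with $c=g(a)$ therefore cancel
the negative terms of $G$, and
\[
G[u]=\sum_{a,b}\sum_{c\neq g(a)}(x_{abc}-\ell_{ab})^2+30p^2
\bigl((y_f-\bar\sigma)^2+(z_g-\bar\sigma)^2+(t_\delta-\bar\sigma)^2\bigr).
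\]
Here $\ell_{ab}=\sigma_a$ if $b=f(a)$, and $\ell_{ab}=y_f$ otherwise. So
every coordinate of $u-u_\alpha(\sigma,k)$ is $O(G[u]^{1/2})$.
\end{proof}

Next we show that quadratic forms can be prescribed independently on the
different lines.

\begin{lemma}
\label{lem:glue}
Let $\rho>0$. For every line $\alpha$ let $q_\alpha$ be a quadratic form
on $\R^p$ with coefficients $O(\rho^{-2})$, and let $l_\alpha$ be a
linear form on $\R^p$ with coefficients $O(\rho^{-1})$. Then there is a
quadratic form $Q=Q_0+Q_1+\sum_\delta w_\delta^2$ on $\R^n$ with
\[
Q[u_\alpha(\sigma,k)]=q_\alpha(\sigma)+k\,l_\alpha(\sigma)+k^2
\quad\text{for all }\alpha,\sigma,k.
\]
Here $Q_0$ does not involve $w$ and has coefficients $O(\rho^{-2})$,
while $Q_1$ is bilinear in $w$ and the remaining coordinates and has
coefficients $O(\rho^{-1})$.
\end{lemma}

\begin{proof}
For a point $P=(a,b,c)$ define the linear form
\[
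\xi_P=x_{abc}-\ell_{ab}+\sum_{g:g(a)=c}z_g.
\]
Its value at $u_\alpha(\sigma,k)$ is $\bar\sigma-\sigma_a$ if
$P\in\alpha$, and $0$ otherwise. For a line $\alpha$ of direction
$\delta$ consider the products
\[
\xi_P\xi_{P'},\qquad\xi_Pt_\delta,\qquad\xi_Pw_\delta
\qquad(P,P'\in\alpha,\ P\neq P').
\]
They vanish on the image of $u_\beta$ for every line $\beta\neq\alpha$.
On the image of $u_\alpha$, the $\xi_P$ with $P\in\alpha$ form a basis
of the linear forms in $\sigma$, and their sum is $(p-1)t_\delta$. There
we thus have $\xi_P^2=(p-1)\xi_Pt_\delta-\sum_{P'\neq P}\xi_P\xi_{P'}$.
So $q_\alpha(\sigma)$ is a combination of products of the first two
kinds with coefficients $O(\rho^{-2})$, and $k\,l_\alpha(\sigma)$ is a
combination of products of the third kind with coefficients
$O(\rho^{-1})$. Summing over $\alpha$ gives $Q_0$ and $Q_1$.
\end{proof}

The proof also uses the perfect binary form $3\eta^2-3\eta k+k^2$, with
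minimal vectors $(0,1)$, $(1,1)$, $(1,2)$. It belongs to the family from
which \cite[Section 5]{DS23} builds perfect copositive matrices with
long progressions of minimal vectors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be large. Put $m_{0bc}=1$, and let the $m_{abc}$ with $a\neq0$
be distinct primes in $[\mu,2\mu]$. Let $\Gamma$ be the diagonal matrix
with entry $m_{abc}$ at the coordinate $x_{abc}$ and entry $1$ at all
other coordinates, and let $L=\Gamma\Z^n$. Put $\rho=\mu^{(p-1)^3}$.

\smallskip

First we choose the hyperplanes. Fix the line $\alpha$ given by $f,g$.
Suppressing $\alpha$ in the notation, we set
\[
H=\prod_{a\neq0}\ \prod_{b\neq f(a)}\ \prod_{c\neq g(a)}m_{abc},\qquad
D_a=\prod_{c\neq g(a)}m_{a,f(a),c},\qquad
K=\Bigl\lfloor\frac{H}{2\sum_{a\neq0}D_a}\Bigr\rfloor.
\]
Then $H\asymp\rho$ and $K\asymp\mu^{p(p-1)(p-2)}$. For integral
$(\sigma,k)$, the vector $u_\alpha(\sigma,k)$ lies in $L$ if and only if
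$H\mid\bar\sigma$ and $D_a\mid\sigma_a$ for all $a\neq0$. For
$j\in\R^{p-1}$ define
\[
\sigma(j)=\Bigl(H-\sum_{a\neq0}D_aj_a,\ D_1j_1,\ \ldots,\
D_{p-1}j_{p-1}\Bigr).
\]
If $j\in[0,2K]^{p-1}$ is integral, then $u_\alpha(\sigma(j),0)$ is an
admissible vector of $L$.

Take $r$ from Lemma~\ref{lem:spread} with $d=p-1$ and
$T=(\varepsilon K)^{p-2}$, where $\varepsilon>0$ is a small constant,
and let $b_1,\ldots,b_{p-2}$ be the short independent vectors in
$\Z^{p-1}\cap r^\perp$. With $j^0=(K,\ldots,K)$ we define an affine
hyperplane and a grid in it by
\[
W_\alpha=j^0+r^\perp,\qquad
J_\alpha=\Bigl\{j^0+\sum_i\tau_ib_i:\tau_i\in\{-1,0,1\}\Bigr\}.
\]
For small $\varepsilon$ we have $J_\alpha\subseteq[0,2K]^{p-1}$. A
polynomial of degree at most two which vanishes on $J_\alpha$ vanishes
on $W_\alpha$. Different $r$ give different hyperplanes, so there are
$\gg K^{(p-1)(p-2)}$ choices for $W_\alpha$. The linear form
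\[
\varphi_\alpha(\sigma)=\frac{\bar\sigma}{H}
-\sum_{a\neq0}\frac{r_a\sigma_a}{D_a\,r^{\sf T}j^0}
\]
has coefficients $O(\rho^{-1})$, because $D_aK\asymp\rho$ for $a\neq0$.
It satisfies $\varphi_\alpha(\sigma(0))=1$, and
$\varphi_\alpha(\sigma(j))=0$ for $j\in W_\alpha$.

\smallskip

Now choose $W_\alpha$ for every line. We construct a vertex of $\cR_n$
from this family. Lemma~\ref{lem:glue} gives a form $Q$ with
\begin{equation}
\label{eq:Q}
Q[u_\alpha(\sigma,k)]=\eta^2+2\varphi_\alpha(\sigma)^2
-3k\frac{\sigma_0}{H}+k^2,\qquad\text{where }\eta=\frac{\bar\sigma}{H}.
\end{equation}
Let $(\sigma,k)$ be allowed. If $k=0$, then \eqref{eq:Q} is at least
$\eta^2$. If $k>0$, then $\sigma=\eta\,\sigma(0)$, and \eqref{eq:Q}
equals $3\eta^2-3\eta k+k^2$. In both cases it is at least
$(\eta^2+k^2)/6$, and it is at least $1$ when
$(\eta,k)\in\Z^2\setminus\{0\}$.

We claim that $S=2G+Q$ satisfies $S[u]\geq1$ for every admissible
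$u\in L\setminus\{0\}$. Write $u=u_\alpha(\sigma,k)+h$ as in
Lemma~\ref{lem:near}. If $h=0$, then $G[u]=0$ and
$(\eta,k)\in\Z^2\setminus\{0\}$, and the claim follows. If $h\neq0$,
then $G[u]$ is a positive integer. The coordinates of
$u_\alpha(\sigma,k)$ other than $w$ are $O(\eta\rho)$, and the
$w$-coordinates of $h$ vanish. So the bounds on $Q_0$ and $Q_1$ give
\[
Q[u]\geq\frac{\eta^2+k^2}{6}
-O\Bigl((\eta+k)\frac{\|h\|}{\rho}+\frac{\|h\|^2}{\rho^2}\Bigr)
\geq-O\Bigl(\frac{\|h\|^2}{\rho^2}\Bigr)\geq-G[u]
\]
for large $\mu$. Hence $S[u]\geq G[u]\geq1$, which proves the claim.

Apply Lemma~\ref{lem:completion} to $\Gamma S\Gamma$, and then
Lemma~\ref{lem:vertex} with $A'=A$. We obtain a vertex $B^*$ of $\cR_n$
with $\langle A,B^*\rangle\ll\mu^2$. The form
$S^*=\Gamma^{-1}B^*\Gamma^{-1}$ takes the value $1$ at every admissible
$u\in L$ with $S[u]=1$. By \eqref{eq:Q} this applies, for every
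$\alpha$, to
\begin{equation}
\label{eq:minimal}
u_\alpha(0,1),\quad u_\alpha(\sigma(0),1),\quad u_\alpha(\sigma(0),2),
\quad\text{and}\quad u_\alpha(\sigma(j),0)\text{ for }j\in J_\alpha.
\end{equation}

\smallskip

Finally we show that few families lead to the same vertex. By the first
three vectors in \eqref{eq:minimal}, the quadratic polynomial
$k\mapsto S^*[u_\alpha(\sigma(0),k)]-1$ is monic and has the roots $1$
and $2$. So its value at $0$ is $2$, and the polynomial
\[
\psi_\alpha(j)=S^*[u_\alpha(\sigma(j),0)]-1
\]
is not identically zero. It has degree at most two, and it depends only
on $B^*$ and $\alpha$. By \eqref{eq:minimal} it vanishes on $W_\alpha$.
A nonzero polynomial of degree at most two vanishes on at most two
hyperplanes, so at most $2^{p^4}$ families lead to $B^*$. The number of
vertices obtained is therefore
\[
\gg\bigl(\mu^{p(p-1)(p-2)}\bigr)^{(p-1)(p-2)p^4}
=\mu^{p^5(p-1)^2(p-2)^2}.
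\]
They lie in $\cP(A,\lambda)$ if $\mu$ is a small constant multiple of
$\lambda^{1/2}$. This proves the first assertion.

For large $n$ let $p$ be the largest prime with $p^3+5p^2\leq n$. Then
$p^3=(1-o(1))n$ by the prime number theorem, and the second assertion
follows from the first one and Theorem~\ref{thm:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:exceptional}}

A \emph{zero} of a copositive matrix $B$ is a vector
$u\in\R^n_{\geq0}\setminus\{0\}$ with $B[u]=0$. We need the following
result of Hildebrand \cite[Theorems 6.1 and 6.2, Section 7.2]{Hil17}.

\begin{theorem}
\label{thm:Hildebrand}
Let $n\geq5$ be odd, and let $I_1,\ldots,I_n$ be the successive cyclic
shifts of $\{1,\ldots,n-2\}$ in $\{1,\ldots,n\}$. Let $\cM$ be the set
of exceptional matrices which generate an extreme ray of
$\mathcal{COP}_n$ and whose zeros are exactly the positive multiples of
some unit vectors $u^1,\ldots,u^n$ with supports $I_1,\ldots,I_n$. Then
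$\cM$ is a nonempty submanifold of $\mathcal{S}^n$ of codimension $n$.
\end{theorem}

We fix a compact coordinate ball $\Omega$ in the manifold
$\{B\in\cM:\|B\|=1\}$. Its dimension is $N-n-1=(n+1)(n-2)/2$.

\begin{lemma}
\label{lem:rigid}
The zeros $u^j$ depend smoothly on $B\in\cM$. Uniformly for
$B\in\Omega$, $x\in\R^n_{\geq0}$, and $X\in\mathcal{S}^n$ we have
\[
B[x]\gg\min_j\dist(x,\R u^j)^2\qquad\text{and}\qquad
\dist(X,\R B)\ll\max_j\max_{i\in I_j}|(Xu^j)_i|.
\]
\end{lemma}

\begin{proof}
Since $u^j$ minimizes $B$ on the orthant, we have $Bu^j\geq0$, and the
principal submatrix of $B$ on $I_j$ is positive semidefinite. Its kernel
is spanned by the restriction of $u^j$, as otherwise there would be
further zeros. This gives smoothness. Moreover $(Bu^j)_i>0$ for
$i\notin I_j$. Indeed, $I_l\setminus I_j=\{i\}$ for some $l$, and
$(Bu^j)_i=0$ would make $u^j+u^l$ a zero.

Write a unit vector $x\geq0$ close to $u^j$ as $x=\theta u^j+h+h'$,
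where $h\perp u^j$ is supported in $I_j$ and $h'\geq0$ is supported
outside $I_j$. Then
\[
B[x]=B[h]+2\theta\,h'^{\sf T}Bu^j+2h^{\sf T}Bh'+B[h']
\gg\|h\|^2+\|h'\|.
\]
On the remaining nonnegative unit vectors $B[x]\gg1$ by compactness.
This proves the first estimate.

If $(Xu^j)_i=0$ for all $j$ and $i\in I_j$, then the same expansion
gives $|X[x]|\ll\|X\|\,B[x]$ on the orthant. So $B\pm\varepsilon X$ is
copositive for small $\varepsilon$, and $X\in\R B$ by extremality. Thus
the linear map $X\mapsto((Xu^j)_i)_{j,\,i\in I_j}$ has kernel $\R B$,
and the second estimate follows from the compactness of $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exceptional}]
For the lower bound we may assume $n=m$. Put $k=n-2$, and let
$\kappa\in(0,1)$ be a small constant. Call $B\in\Omega$ \emph{good} if
\[
\dist(v,\R u^j)\geq\kappa\lambda^{-1/2}\quad\text{for all }j
\text{ and all }v\in\Z^n\text{ with }0<\|v\|\leq\lambda^{(k-1)/2}.
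\]
Only vectors $v$ supported in $I_j$ can violate this condition. On the
unit sphere of $\R^{I_j}$ they exclude a set of measure
\[
\ll\sum_{v\in\Z^k,\ 0<\|v\|\leq\lambda^{(k-1)/2}}
\Bigl(\frac{\kappa\lambda^{-1/2}}{\|v\|}\Bigr)^{k-1}\ll\kappa^{k-1}.
\]
The map $B\mapsto u^j$ from $\Omega$ to this sphere is a submersion,
because for positive diagonal $D$ the matrix $DBD/\|DBD\|$ lies in $\cM$
and has the zero $D^{-1}u^j$. So the matrices which are not good have
measure $O(\kappa^{k-1})$. We fix $\kappa$ so that the good ones fill at
least half of $\Omega$.

Let $B$ be good, and put $\tilde B=c\lambda B+\lambda^{1-k}I$ with a
large constant $c$. Then $\tilde B\in\cR_n$: the second summand handles
the vectors longer than $\lambda^{(k-1)/2}$, and by
Lemma~\ref{lem:rigid} the first summand handles the others. The matrix
\[
A'=\lambda^{-k}A+\sum_ju^j(u^j)^{\sf T}
\]
is an interior point of $\mathcal{CP}_n$, and
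$\langle A',\tilde B\rangle\ll\lambda^{1-k}$. So Lemma~\ref{lem:vertex}
gives a vertex $B^*$ of $\cR_n$ with
\[
\|B^*\|\ll\lambda\qquad\text{and}\qquad B^*[u^j]\ll\lambda^{1-k}
\quad\text{for all }j.
\]
The principal submatrix of $B^*$ on $I_1$ lies in $\cR_k$. Applying
Lemma~\ref{lem:length}(i) to it gives $B^*[u^1]\gg\|B^*\|^{1-k}$, and
hence $\|B^*\|\gg\lambda$. For $i\in I_j$ the vectors
$u^j\pm\lambda^{-k/2}e_i$ are nonnegative, so
\[
2\lambda^{-k/2}|(B^*u^j)_i|\leq B^*[u^j]+\lambda^{-k}B^*_{ii}
\ll\lambda^{1-k}.
\]
By Lemma~\ref{lem:rigid} we get $\dist(B^*,\R B)\ll\lambda^{1-k/2}$.
Thus $B$ is within $O(\lambda^{-k/2})$ of one of $\pm B^*/\|B^*\|$, and
the good matrices which lead to a given vertex lie in a subset of
$\Omega$ of measure $O(\lambda^{-k(N-n-1)/2})$. So there are
$\gg\lambda^{k(N-n-1)/2}=\lambda^{(n+1)(n-2)^2/4}$ vertices of norm
$O(\lambda)$. Rescaling $\lambda$ by a constant gives the lower bound.

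\smallskip

Now let $n$ be arbitrary, and let $B\in\cP(A,\lambda)$ be a vertex of
$\cR_n$ which is not exceptional. Write $B=C+E$ and define $s$ as in
Lemma~\ref{lem:length}(ii). Every $v\in\Min B$ satisfies
$\|v\|^2\ll\lambda^s$ and $C[v]\leq1$. Hence every $X\in\Pi(B)$ is
positive semidefinite, with $\Trace X\ll\lambda^s$ and
$\langle C,X\rangle\leq1$. As $C$ dominates an orthogonal projection of
rank $s$, the min-max principle shows that $X$ has at least $s$
eigenvalues in $[0,1]$.

Lebesgue measure on $\mathcal{S}^n$ induces on the eigenvalues a density
proportional to $\prod_{i<j}|\theta_i-\theta_j|$. So the matrices with
$s$ eigenvalues in $[0,1]$ and $n-s$ eigenvalues in $[0,O(\lambda^s)]$
form a set of volume $O(\lambda^{\nu})$, where
\[
\nu=s\Bigl(n-s+\binom n2-\binom s2\Bigr)
\leq\frac{s((n+1)^2-s^2)}2\leq\frac{(n+1)^3}{3\sqrt3}.
\]
The pyramids $\Pi(B)$ have disjoint interiors and volume $\gg1$. Summing
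over $s=0,\ldots,n$ gives the upper bound.

For $n\geq36$ take $m\in\{n-1,n\}$, so that
$V_n(\lambda)\gg\lambda^{n(n-3)^2/4}$. The ratio $n(n-3)^2/(n+1)^3$
increases with $n$ and exceeds $4/(3\sqrt3)$ at $n=36$. This proves the
last assertion.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Cassels}
J.W.S.~Cassels, \emph{An introduction to the geometry of numbers},
Springer, 1971.

\bibitem{DS23}
V.~Dannenberg, A.~Sch\"urmann, \emph{Perfect copositive matrices},
Commun. Math. \textbf{31} (2023), no.~2, 137--156.

\bibitem{DRS93}
W.~Duke, Z.~Rudnick, P.~Sarnak, \emph{Density of integer points on
affine homogeneous varieties}, Duke Math. J. \textbf{71} (1993),
143--179.

\bibitem{DSV17}
M.~Dutour Sikiri\'c, A.~Sch\"urmann, F.~Vallentin, \emph{Rational
factorizations of completely positive matrices}, Linear Algebra Appl.
\textbf{523} (2017), 46--51, arXiv:1701.03148.

\bibitem{DSV21}
M.~Dutour Sikiri\'c, A.~Sch\"urmann, F.~Vallentin, \emph{A simplex
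algorithm for rational cp-factorization}, Math. Program. \textbf{187}
(2021), 25--45.

\bibitem{Hil17}
R.~Hildebrand, \emph{Copositive matrices with circulant zero support
set}, Linear Algebra Appl. \textbf{514} (2017), 1--46, arXiv:1603.05111.

\bibitem{MS65}
T.S.~Motzkin, E.G.~Straus, \emph{Maxima for graphs and a new proof of a
theorem of Tur\'an}, Canad. J. Math. \textbf{17} (1965), 533--540.

\bibitem{OS26}
A.~Oertel, A.~Sch\"urmann, \emph{Generalized perfect matrices},
arXiv:2602.05841, 2026.

\bibitem{vW20}
W.P.J.~van Woerden, \emph{An upper bound on the number of perfect
quadratic forms}, Adv. Math. \textbf{365} (2020), 107031.

\end{thebibliography}

\end{document}
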